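# RATES OF ASYMPTOTIC OPTIMALITY IN COMPOUND GAUSSIAN SHIFT EXPERIMENTS: MONOTONE CURVES AND COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Majumdar (1992) showed that $n$ shifts from a compact subset of a Hilbert space, each observed once in white noise, can be estimated admissibly with a modified regret that tends to zero. We ask how fast it can do so.

For nondecreasing functions from $[0,1]$ to $[0,V]$, with $V$ fixed and unit noise, we prove that the minimax regret under squared error loss is

$$n^{-2/3}\exp\{(c_1+o(1))(V\log n)^{2/5}\},\qquad c_1=0.472\ldots,$$

with $c_1$ explicit. It therefore exceeds the classical rate $n^{-2/3}$, which applies when the curves are known to be equal, by more than any power of $\log n$. We obtain the corresponding formula for bounded variation classes of every integer order.

For every compact convex set with entropy $O(\epsilon^{-1/s})$, $s>1/2$, the minimax regret is at most $n^{-2s/(2s+1)}e^{C\sqrt{\log n}}$. A Besov body shows that only the constant $C$ can be improved.

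The upper bounds are attained by an admissible Bayes estimator whose hyperprior has full support and does not depend on $n$. The same rates hold in the empirical Bayes problem.

# CHAPTER 0. INTRODUCTION

Section 1 sets up the problem, Section 2 places the results among earlier ones, and Section 3 fixes notation.

## 1. The component and the compound problem.

Let $\Theta$ be a compact subset of a real separable infinite dimensional Hilbert space $H$, contained in the ball of radius $M$ about $0$. In the component problem $\theta\in\Theta$ is observed in white noise: in any orthonormal basis the coordinates $x_j$ of the observation are independent $\mathcal N(\theta_j,1)$. Its law $P_\theta$ has density

$$p_\theta(x)=\exp\Big(\sum_j\theta_jx_j-\|\theta\|^2/2\Big)$$

with respect to $\mu=P_0$. An estimator $t$ has risk $R(t,\theta)=P_\theta\|t-\theta\|^2$.

Let $\Omega$ be the set of probabilities on $\Theta$, with the weak topology. For $\omega\in\Omega$ the mixture $P_\omega$ has density $p_\omega=\int p_\theta\,d\omega$. The Bayes estimator is $\tau_\omega=\int\theta p_\theta\,d\omega/p_\omega$, and we write $R_*(\omega)$ for its Bayes risk. Using $\tau_\omega$ when the prior is $G$ costs

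$$\rho(\omega,G):=\int R(\tau_\omega,\theta)\,dG-R_*(G)=P_G\|\tau_\omega-\tau_G\|^2 .$$

In the compound problem the data are independent $X_\alpha\sim P_{\theta_\alpha}$, $1\le\alpha\le n$. With $G_n$ the empirical distribution of the $\theta_\alpha$, the *modified regret* and the *minimax regret* are

$$D_n(\underline t,\underline\theta)=\frac1n\sum_\alpha E\|t_\alpha(\underline X)-\theta_\alpha\|^2-R_*(G_n),\qquad \mathcal R_n(\Theta)=\inf_{\underline t}\sup_{\underline\theta\in\Theta^n}D_n(\underline t,\underline\theta).$$

A *hyperprior* is a probability $\Lambda$ on $\Omega$. The Bayes estimator versus $\int\omega^n d\Lambda$ is

$$\hat t_\alpha(\underline X)=\tau_{\hat\omega(X_{-\alpha})}(X_\alpha),\tag{0.1}$$

where $\hat\omega(X_{-\alpha})$ is the posterior mean of $\omega$ given the observations other than $X_\alpha$. Being the unique Bayes estimator, it is admissible [Majumdar (1992), Sections 1.2 and 1.5].

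## 2. Literature review and a summary.

Robbins (1951) suggested that Bayes compound rules could have vanishing regret. Gilliland, Hannan and Huang (1976) confirmed this for two states, and Datta (1991) for compact exponential families. Majumdar (1992) reached infinite dimensions: for every compact $\Theta$ and every $\Lambda$ of full support, the maximum regret of (0.1) tends to zero. His theorem gives no rate.

In fixed finite dimension rates are well studied. For maximum likelihood see Jiang and Zhang (2009), Saha and Guntuboyina (2020) and Chen and Wu (2026). Ignatiadis and Kankanala (2026) treat Dirichlet hyperpriors on the line. Polyanskiy and Wu (2021) prove a lower bound of order $n^{-1}(\log n/\log\log n)^2$ for an interval. Doss, Wu, Yang and Zhou (2023) study finite mixtures in high dimension through moment tensors, and Lee and Ma (2026) compare divergences between mixtures without reference to dimension.

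For a class of curves there is an immediate lower bound. If all $\theta_\alpha$ are equal then $R_*(G_n)=0$, so $\mathcal R_n$ is at least the minimax risk for one curve observed $n$ times. For bounded variation of order $r$ that risk has order $n^{-2r/(2r+1)}$ [Mammen and van de Geer (1997), Donoho and Johnstone (1998)]. We know of no earlier lower bound on $\mathcal R_n$ for these classes that is larger, and of no upper bound with this power of $n$.

Theorem 1.1 shows that the power of $n$ is correct but the rate is not, and finds the logarithm of the missing factor to first order. For monotone curves,

$$\log\big(n^{2/3}\mathcal R_n\big)\sim\frac53\Big(\frac{z(1-z)}{9\pi^2}\Big)^{1/5}(V\log n)^{2/5},$$

where $z=0.7968\ldots$ is the root in $(0,1)$ of

$$1-z=e^{-2z}.\tag{0.2}$$

Theorem 1.2 finds how large such a factor can be on a compact convex set with entropy $O(\epsilon^{-1/s})$, $s>1/2$.

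The factor arises because the oracle knows the joint law of the jump locations. The $k$-th moment tensor of a random monotone curve is a $k$-dimensional distribution function. For fixed $k$ such functions carry extra logarithms in their entropy [Blei, Gao and Li (2007)] and in their minimax risk [Fang, Guntuboyina and Sen (2021)]. Here all $k$ are present at once, and the dominant $k$ has order $(\log n)^{2/5}$.

Chapter 1 reduces the regret to widths and entropies and deduces the theorems. Chapter 2 computes those quantities. Chapter 3 treats the empirical Bayes problem, and the Appendix proves two auxiliary inequalities.

## 3. Notational conventions.

Measures act on functions from the left, and $\|\cdot\|_p$ is the norm of $L_p(\mu)$. We put $h(\omega,G)=\|\sqrt{p_\omega}-\sqrt{p_G}\|_2$ and $(m)_k=m!/(m-k)!$. Tensors carry the Hilbert–Schmidt norm. Positive constants $c,C$ may change from line to line. They and all $o(\cdot)$ terms may depend on the parameter set and on other parameters declared fixed.

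For an integer $r\ge1$ and $t\in[0,1]$, let $\psi_t(y)=1\{y>t\}(y-t)^{r-1}/(r-1)!$. For $V>0$ and $A\ge0$ define compact convex subsets of $L_2[0,1]$ by

$$\mathcal M_r(V)=\Big\{\int\psi_t\,d\sigma(t):\ \sigma\ge0,\ \sigma[0,1]\le V\Big\},$$

$$\mathcal V_r(V,A)=\Big\{Q+\int\psi_t\,d\sigma(t):\ |\sigma|[0,1]\le V,\ Q\text{ a polynomial of degree}<r,\ \|Q\|\le A\Big\}.$$

Thus $\mathcal M_1(V)$ consists of the nondecreasing functions with values in $[0,V]$, and $\mathcal M_2(V)$ of the convex nondecreasing $V$-Lipschitz functions vanishing at $0$. Finally,

$$\kappa_V(L)=\big[z(1-z)V^2(L/\pi)^{2r}\big]^{1/(4r+1)}.\tag{0.3}$$

Note that $\log L=o(\kappa_V(L))$ and $\kappa_V(L)=o(\sqrt L)$.

# CHAPTER 1. THE COMPOUND ESTIMATION

Section 1 compares statistical distances with Hilbert norms. Section 2 bounds the regret below by a Kolmogorov width [Proposition 1.1], and Section 3 bounds it above by an entropy [Proposition 1.2]. Section 4 combines these with Chapter 2 to prove the main results.

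## 1. The Gaussian shift component.

Fix an orthonormal basis of $H$. The normalized Hermite polynomials, indexed by finitely supported multi-indices $\nu$, form an orthonormal basis of $L_2(\mu)$. In it $p_\theta$ has coordinates $\theta^\nu/\sqrt{\nu!}$. Equivalently, $p_\theta$ may be identified isometrically with $(\theta^{\otimes k}/\sqrt{k!})_{k\ge0}$. Differentiating $\mu(p_\theta p_{\theta'})=e^{\langle\theta,\theta'\rangle}$ gives

$$\|p_\theta-p_{\theta'}\|_2\le e^{R^2}\|\theta-\theta'\|\qquad\text{if }\|\theta\|,\|\theta'\|\le R.\tag{1.1}$$

Define the width

$$d_J(\Theta)=\inf_{\dim F\le J}\ \sup_{\theta\in\Theta}\operatorname{dist}(p_\theta,F),$$

where $F$ ranges over subspaces of $L_2(\mu)$. Let $\mathcal H(\Theta,\epsilon)$ be the logarithm of the least number of $L_2(\mu)$ balls of radius $\epsilon$ that cover $\{p_\omega:\omega\in\Omega\}$.

For a finite signed measure $\sigma$ on $\Theta$ and $a>0$, put $p_\sigma=\int p_\theta\,d\sigma$ and $|\sigma|_a=\|\int p_{a\theta}\,d\sigma\|_2$. The next lemma replaces a chi-square distance by one of these norms, at the price of an arbitrarily small dilation of $\Theta$.

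**Lemma 1.1.** There is $C=C(a,M)$ such that, for all $G\in\Omega$,

$$|\sigma|_a^2\le C\mu(p_\sigma^2/p_G)\quad\text{if }a<1,\qquad\qquad \mu(p_\sigma^2/p_G)\le C|\sigma|_a^2\quad\text{if }a>1.$$

**Proof.** The Ornstein–Uhlenbeck operator $U_b$ sends $p_\theta$ to $p_{b\theta}$. By Nelson (1973) it is a contraction from $L_p(\mu)$ to $L_{p'}(\mu)$ when $1<p\le p'$ and $b^2\le(p-1)/(p'-1)$. Hence $|\sigma|_a\le\|p_\sigma\|_{1+a^2}$ for $a<1$, and the reverse inequality holds for $a>1$.

By Jensen's inequality $\mu(p_G^\lambda)\le e^{\lambda(\lambda-1)M^2/2}$ for $\lambda\ge1$ and for $\lambda\le0$. Hölder's inequality now gives both assertions. //

## 2. A lower bound on the modified regret.

Like Polyanskiy and Wu (2021), we perturb a fixed prior. We place it on points of maximal Gram determinant, which removes the need to find eigenfunctions or to bound them.

**Proposition 1.1.** For $0<a<1$ there is $c=c(a,M)$ such that, for all $n,J\ge1$ and every measurable $H$-valued $t$,

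$$\sup_{G\in\Omega}P_G^n\|t(\underline X)-\tau_G(X_n)\|^2\ \ge\ c\min\Big\{\frac Jn,\ \frac{d_{2J}(a\Theta)^2}{J}\Big\}.\tag{1.2}$$

The right side is also a lower bound for $\mathcal R_n(\Theta)$.

**Proof.** We may assume $d:=d_{2J}(a\Theta)>0$. Choose $\vartheta_1,\dots,\vartheta_{2J}\in\Theta$ to maximize the Gram determinant of the $p_{a\vartheta_i}$. The maximum is positive. Each $p_{a\vartheta_i}$ is then as far from the span of the others as any $p_{a\theta}$ is, hence at distance at least $d$ from it.

Let $\bar G$ be uniform on these points. For $\xi\in[-\frac1{4J},\frac1{4J}]^J$ put

$$G_\xi=\bar G+\sum_i\xi_i\sigma_i,\qquad\sigma_i=\delta_{\vartheta_{2i}}-\delta_{\vartheta_{2i-1}},\qquad\Gamma_{ij}=\mu(p_{\sigma_i}p_{\sigma_j}/p_{\bar G}).$$

Abbreviate the subscript $G_\xi$ to $\xi$. Then $\frac12\le p_\xi/p_{\bar G}\le\frac32$. By Lemma 1.1,

$$y^{\mathsf T}\Gamma y\ge cd^2\quad\text{whenever some }y_i=1.\tag{1.3}$$

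The convolution of the standard normal law on $\mathbb R^N$ with a law carried by a ball of radius $M$ satisfies a Poincaré inequality with constant $e^{4M^2}$ [Bardet, Gozlan, Malrieu and Zitt (2018)]. Apply this to $P_{\bar G}$ on the span of the $\vartheta_i$. Since $\nabla\log p_\xi=\tau_\xi$ and $\frac13\le p_{\xi'}/p_\xi\le3$,

$$P_{\bar G}\|\tau_{\xi'}-\tau_\xi\|^2\ge c\operatorname{Var}_{P_{\bar G}}\log\frac{p_{\xi'}}{p_\xi}\ge c\operatorname{Var}_{P_\xi}\frac{p_{\xi'}}{p_\xi}\ge c\,(\xi'-\xi)^{\mathsf T}\Gamma(\xi'-\xi).$$

Given $X_{-n}$, choose $\hat\xi$ so that $\tau_{\hat\xi}$ is nearest to $t(X_{-n},\cdot)$ in $L_2(P_{\bar G})$. The triangle inequality gives

$$P_\xi^n\|t(\underline X)-\tau_\xi(X_n)\|^2\ge c\,P_\xi^{n-1}(\hat\xi-\xi)^{\mathsf T}\Gamma(\hat\xi-\xi).\tag{1.4}$$

Let the $\xi_i$ be independent with density $4J\cos^2(2\pi J\xi_i)$, whose Fisher information is $16\pi^2J^2$. The information matrix of $X_{-n}$ is at most $2n\Gamma$. By the van Trees inequality [Gill and Levit (1995)], the mean squared error matrix of $\hat\xi$ dominates $(2n\Gamma+16\pi^2J^2I)^{-1}$. With $\lambda=8\pi^2J^2/n$, the quadratic form in (1.4) therefore has mean at least

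$$\frac1{2n}\operatorname{tr}\Gamma(\Gamma+\lambda I)^{-1}=\frac1{2n}\sum_i\big(1-\lambda[(\Gamma+\lambda I)^{-1}]_{ii}\big)\ge\frac J{2n}\cdot\frac{cd^2}{cd^2+\lambda}.$$

The last step uses (1.3) and the identity $1/[B^{-1}]_{ii}=\min_{y_i=1}y^{\mathsf T}By$ for positive definite $B$. This proves (1.2), even with the supremum replaced by the average over $\xi$.

For a compound rule, concavity of $R_*$ gives

$$\int D_n(\underline t,\underline\theta)\,dG^n\ge\frac1n\sum_\alpha P_G^n\|t_\alpha(\underline X)-\tau_G(X_\alpha)\|^2.\tag{1.5}$$

Take $G=G_\xi$, average over $\xi$, and apply the bound just proved to each term. //

## 3. An estimator induced by a hyperprior.

Define a metric on $\Omega$ by

$$\Delta(\omega,\omega')^2=\sup_{G\in\Omega}\mu\big((p_\omega-p_{\omega'})^2/p_G\big).$$

It dominates $h$ and the $L_1$ distance between the mixtures. By Lemma 1.1 and (1.1), $\Omega$ is totally bounded in $\Delta$. Let $\mathcal N_i\subset\Omega$ be a smallest $2^{-i}$-net. Following the net construction in Ghosal, Ghosh and van der Vaart (2000), put

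$$\Lambda=\sum_{i\ge0}2^{-i-1}\,\mathrm{Uniform}(\mathcal N_i).\tag{1.6}$$

The map $\omega\mapsto p_\omega\in L_1(\mu)$ is continuous on the compact set $\Omega$. It is injective because $p_\omega$ determines all moments of $\omega$. So it is a homeomorphism onto its image, the union of the nets is weakly dense, and $\Lambda$ has full support.

**Lemma 1.2.** Let $n\ge3$ and $\epsilon=2^{-i}$, and suppose $\log|\mathcal N_i|+\log n\le n\epsilon^2$. If $\hat\omega$ is computed from $n-1$ independent observations whose laws average to $P_G$, $G\in\Omega$, then $Eh^2(\hat\omega,G)\le51\epsilon^2$.

**Proof.** For $f\ge0$, the inequality between arithmetic and geometric means gives

$$E\prod_\alpha f(X_\alpha)\le(P_Gf)^{n-1}.\tag{1.7}$$

Put $L_\omega=\prod_\alpha(p_\omega/p_G)(X_\alpha)$, and choose $\omega_0\in\mathcal N_i$ within $\epsilon$ of $G$. Then $\Lambda\{\omega_0\}\ge e^{-2n\epsilon^2}$, and $EL_{\omega_0}^{-1}\le e^{n\epsilon^2}$ by (1.7).

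Partition $\Omega$ into cells, each within $\epsilon$ of a point of $\mathcal N_i$. Let $B$ be a cell whose centre $\omega_1$ has $h_1:=h(\omega_1,G)\ge6\epsilon$. Put $f=(p_{\omega_1}/p_G)^{1/2}$ and $F=\prod_\alpha f(X_\alpha)$. Then $P_Gf=1-h_1^2/2$, and for $\omega\in B$,

$$P_\omega(1/f)=1-h_1^2/2+\mu\big[(p_\omega-p_{\omega_1})(1/f-1)\big]\le1-h_1^2/2+\epsilon h_1\le1.$$

By (1.7), $EF\le e^{-12n\epsilon^2}$ and $E(L_\omega/F)\le1$. A probability is at most its cube root, so by Hölder's inequality the expected posterior probability of $B$ is at most

$$\Big[E\int_B\frac{L_\omega}F\,d\Lambda\cdot EF\cdot\frac{EL_{\omega_0}^{-1}}{\Lambda\{\omega_0\}}\Big]^{1/3}\le e^{-3n\epsilon^2}.$$

All such cells together have expected posterior probability at most $1/n\le\epsilon^2$. On the other cells $h(\omega,G)\le7\epsilon$. The lemma follows because $h^2(\cdot,G)$ is convex and at most $2$. //

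**Proposition 1.2.** Let $\hat{\underline t}$ be given by (0.1) and (1.6). For $a>1$ there is $C=C(a,M)$ such that, for $n\ge3$,

$$\mathcal H(a\Theta,\epsilon)+\log n\le n\epsilon^2\quad\text{implies}\quad\sup_{\underline\theta}D_n(\hat{\underline t},\underline\theta)\le C\epsilon^2\log^2n.$$

**Proof.** By Lemma 1.1 the hypothesis of Lemma 1.2 holds at a dyadic radius between $\epsilon$ and $C\epsilon$. The only exception is when that radius exceeds $1$, and then $D_n\le4M^2$ suffices.

Write $\hat\omega_\beta=\hat\omega(X_{-\beta})$. Deleting one point moves $G_n$ by at most $2/n$ in $h^2$. So Lemma 1.2 and Lemma A.1 give

$$\bar\rho:=\frac1n\sum_\beta E\rho(\hat\omega_\beta,G_n)\le C\epsilon^2\log^2n.$$

Put

$$\phi(\theta,\omega)=R(\tau_\omega,\theta)-R(\tau_{G_n},\theta),\qquad u(\theta,\omega)=P_\theta\|\tau_\omega-\tau_{G_n}\|^2.$$

Then $\phi^2\le16M^2u$ and $u^2\le4M^2u$. Let $u_\alpha=Eu(\theta_\alpha,\hat\omega_\alpha)$ and $\bar u_\alpha=n^{-1}\sum_\beta Eu(\theta_\alpha,\hat\omega_\beta)$, and define $\phi_\alpha,\bar\phi_\alpha$ likewise. Lemma A.2 gives

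$$u_\alpha\le\bar u_\alpha+C\sqrt{u_\alpha/n},\qquad\phi_\alpha\le\bar\phi_\alpha+C\sqrt{u_\alpha/n}.$$

Hence $u_\alpha\le2\bar u_\alpha+C/n$, and so $\phi_\alpha\le\bar\phi_\alpha+C(\bar u_\alpha+1/n)$. The average of the $\phi_\alpha$ is $D_n$, while the $\bar\phi_\alpha$ and the $\bar u_\alpha$ both average to $\bar\rho$. //

## 4. The rates of asymptotic optimality.

**Theorem 1.1** (Main result). Fix an integer $r\ge1$, $V>0$, $A\ge0$ and a compact set $\Theta$ with $\mathcal M_r(V)\subset\Theta\subset\mathcal V_r(V,A)$. As $n\to\infty$,

$$\mathcal R_n(\Theta)=n^{-\frac{2r}{2r+1}}\exp\Big\{\Big(\frac{4r+1}{2r+1}+o(1)\Big)\,\kappa_V\Big(\frac{\log n}{2r+1}\Big)\Big\},\tag{1.8}$$

with $\kappa_V$ as in (0.3). The maximum regret of the admissible estimator given by (0.1) and (1.6) also satisfies (1.8).

**Proof.** Fix $a>0$ and put

$$F=\exp\Big\{(4r+1)\kappa_{aV}\Big(\frac{\log n}{2r+1}\Big)\Big\},\qquad J=\lceil(nF)^{1/(2r+1)}\rceil.$$

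Then $\log J\sim(\log n)/(2r+1)$ and $\log n=F^{o(1)}$. By Proposition 2.1, for any set between $\mathcal M_r(aV)$ and $\mathcal V_r(aV,aA)$, both $d_J^2/J$ and $d_{2J}^2/J$ equal

$$J^{-2r}F^{1+o(1)}=(J/n)F^{o(1)}.$$

If $a<1$, Proposition 1.1 gives $\mathcal R_n\ge(J/n)F^{o(1)}$.

If $a>1$, fix $\gamma>0$ and take $\epsilon^2=(J/n)F^\gamma$. Proposition 2.2 gives $\mathcal H(a\Theta,\epsilon)\le CJ\log^5n=o(n\epsilon^2)$. By Proposition 1.2 the maximum regret of $\hat{\underline t}$ is at most $(J/n)F^{\gamma+o(1)}$.

Now $J/n\sim n^{-2r/(2r+1)}F^{1/(2r+1)}$ and $\kappa_{aV}=a^{2/(4r+1)}\kappa_V$. Let $\gamma\to0$ and $a\to1$. //

**Theorem 1.2** (Compact convex sets). Fix $s>1/2$.

(a) Let $\Theta$ be compact and convex, with $\epsilon$-covering numbers in $H$ at most $\exp(O(\epsilon^{-1/s}))$. Then the estimator given by (0.1) and (1.6) has maximum regret at most $n^{-2s/(2s+1)}e^{C\sqrt{\log n}}$ for $n\ge3$.

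(b) The Besov body

$$\mathcal B_s=\Big\{(\theta_{li})_{l\ge1,\ 1\le i\le2^l}:\ \sum_i|\theta_{li}|\le2^{-l(s-1/2)}\text{ for all }l\Big\}\subset\ell_2$$

satisfies the hypothesis of (a), and $\mathcal R_n(\mathcal B_s)\ge n^{-2s/(2s+1)}e^{c\sqrt{\log n}}$ for all large $n$.

**Proof.** For (a), apply Proposition 2.3 to $2\Theta$. Then use Proposition 1.2 with $a=2$ and $\epsilon^2=n^{-2s/(2s+1)}e^{C\sqrt{\log n}}$, for $C$ large.

The set $\mathcal B_s$ is the unit ball of the sequence space $b^s_{1,\infty}$. Its entropy in $\ell_2$ is known to have order $\epsilon^{-1/s}$ when $s>1/2$ [Edmunds and Triebel (1996), Section 3.3]. Lemma 2.2 and Proposition 1.1 give

$$\mathcal R_n(\mathcal B_s)\ge c\min\{J/n,\ J^{-2s}e^{c\sqrt{\log J}}\}$$

for large $J$. Take $J=\lceil n^{1/(2s+1)}e^{c'\sqrt{\log n}}\rceil$ with $c'$ small. //

**Remark 1.1** (Other formulations). Sequence compound rules are particular set compound rules, and the equivariant envelope is at most $R_*(G_n)$. The lower bounds therefore also hold in those two formulations in Majumdar (1992). //

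**Remark 1.2** (Convexity is needed). For $u>0$ and orthonormal $e_j$, the set $\{0\}\cup\{j^{-u}e_j:j\ge1\}$ meets the entropy condition of (a) for every $s$. Lemma 2.1, applied to the uniform law on its first $2J$ nonzero points, gives $d_J^2\ge cJ^{-2u}$ for each dilate. Hence $\mathcal R_n\ge cn^{-(2u+1)/(2u+2)}$, and the exponent tends to $1/2$ as $u\to0$. //

# CHAPTER 2. WIDTHS AND ENTROPY OF THE MIXTURES

Four lemmas come first. The last two of them determine the widths of the variation classes [Proposition 2.1]. We then pass from widths to entropy [Proposition 2.2] and treat general convex sets [Proposition 2.3].

For a finite set $S$ of coordinates write $\theta^S=\prod_{j\in S}\theta_j$. The first lemma is the averaging argument of Ismagilov (1968).

**Lemma 2.1.** Let $\theta$ be a random element of $\Theta$, and let $S_1,\dots,S_{2J}$ be distinct. If $E(\sum_iy_i\theta^{S_i})^2\ge\lambda\sum_iy_i^2$ for all $y$, then $d_J(\Theta)^2\ge J\lambda$.

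**Proof.** The $\theta^{S_i}$ are $2J$ of the Hermite coordinates of $p_\theta$. Project onto them. A subspace of $\mathbb R^{2J}$ of dimension at most $J$ has $J$ orthonormal normal vectors, and each contributes at least $\lambda$ to the mean squared distance. //

**Lemma 2.2.** With $a=2^{-s/2}$, we have $d_J(a\mathcal B_s)^2\ge J^{1-2s}e^{c\sqrt{\log J}}$ for large $J$.

**Proof.** Independently at each level $l$, give one uniformly chosen coordinate the value $\pm a2^{-l(s-1/2)}$ with a random sign, and set the others to zero.

Let $L$ be the least integer with $2^{L+t-1}\ge2J$, where $t=\lfloor\sqrt L\rfloor$. Every subset of $\{1,\dots,t-1\}$ can be completed, by one element that is at least $t$, to a set of levels with sum $L$. Choosing one coordinate at each of these levels produces $2^{L+t-1}$ sets $S$ in all.

The corresponding $\theta^S$ are orthogonal, and $E(\theta^S)^2\ge a^{2t}2^{-2sL}\ge cJ^{-2s}2^{st}$. Apply Lemma 2.1. //

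**Lemma 2.3.** As $J\to\infty$, $\ d_J(\mathcal M_r(V))^2\ge J^{1-2r}\exp\{(4r+1-o(1))\kappa_V(\log J)\}$.

**Proof.** Let

$$\varphi(y)=\sum_{j\ne0}(2\pi\mathrm ij)^{-r}e^{2\pi\mathrm ijy}.$$

For $0<t<1$ the $r$-th derivative of $\varphi(\cdot-t)$ on $(0,1)$ is $\delta_t-1$. Hence

$$\psi_t-\varphi(\cdot-t)\ \text{ is a polynomial of degree at most } r \text{ on }(0,1).\tag{2.1}$$

The mean $\bar\psi=\int_0^1\psi_t\,dt$ is also such a polynomial. So the operator $f\mapsto\int f(t)(\psi_t-\bar\psi)\,dt$ differs from convolution with $\varphi$ by an operator of rank at most $r+1$. Its singular values therefore satisfy

$$s_j\ge(\pi(j+r+2))^{-r}.$$

Take a basis of $H$ containing its left singular vectors $e_j$. For uniform $t$ the variables $\xi_j(t)=\langle\psi_t-\bar\psi,e_j\rangle$ are centred and uncorrelated, with variances $s_j^2$.

Put $L=\log J$, $k=\lfloor\kappa_V(L)\rfloor$ and $m=\lceil k/z\rceil$. With independent uniform $t_i$, let

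$$\theta=\frac Vm\sum_{i=1}^m\psi_{t_i}\in\mathcal M_r(V).$$

For $|S|=k$, the component of order $k$ in the Hoeffding decomposition of $\theta^S$ is

$$(V/m)^k\sum_\iota\prod_{j\in S}\xi_j(t_{\iota(j)}),$$

where $\iota$ ranges over injections of $S$ into $\{1,\dots,m\}$. Terms belonging to distinct pairs $(S,\iota)$ are orthogonal. Thus the $k$-sets with $\prod_{j\in S}(j+r+2)\le x$ satisfy the inequality in Lemma 2.1 with

$$\lambda=(m)_k(V/m)^{2k}\pi^{-2rk}x^{-2r}.\tag{2.2}$$

Fix $\gamma>0$ and take $x=Jk!^2L^{-k}e^{\gamma k}$. We check that there are at least $2J$ such sets. Each integer tuple $k^2\le n_1\le\dots\le n_k$ with product at most $x/e$ gives a different one, namely $\{n_i+i-r-2:i\le k\}$, because $\prod(1+i/n_i)\le e$. By rounding down, the number of these tuples is at least $1/k!$ times the volume of $\{y\in[k^2,\infty)^k:\prod y_i\le x/e\}$. With $L'=\log(x/e)-2k\log k\sim L$, this lower bound equals

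$$\frac{k^{2k}}{k!}\int_0^{L'}\frac{e^vv^{k-1}}{(k-1)!}\,dv\ \ge\ \frac{x\,(L'-1)^{k-1}}{e^2\,k!\,(k-1)!}=Je^{\gamma k-o(k)}\ge2J.$$

Stirling's formula and (0.2) give

$$\binom mk=\big[z^{-1}(1-z)^{-(1-z)/z}\big]^ke^{o(k)}=\big[e^2(1-z)/z\big]^ke^{o(k)}.$$

Hence $(m)_km^{-2k}=[z(1-z)]^k(e/k)^ke^{o(k)}$. By Lemma 2.1 and (2.2),

$$J^{2r-1}d_J^2\ge\big[z(1-z)V^2(L/\pi)^{2r}\big]^k(e/k)^{(4r+1)k}e^{-2r\gamma k-o(k)}\ge e^{(4r+1-2r\gamma-o(1))k}.$$

Let $\gamma\to0$. //

The upper bounds use Rankin's device from number theory. For any positive weight $W$ on multi-indices and any $\eta>0$,

$$\#\{\nu:W(\nu)\le x\}\le x^{1+\eta}\sum_\nu W(\nu)^{-1-\eta}.\tag{2.3}$$

For product weights $w^\nu=\prod w_j^{\nu_j}$ we have

$$\sum_\nu w^{-\nu}\le\exp\Big(2\sum_j\frac1{w_j}\Big)\ \text{ if all }w_j\ge2,\qquad\sum_\nu w^\nu\frac{\theta^{2\nu}}{\nu!}=\exp\Big(\sum_jw_j\theta_j^2\Big).\tag{2.4}$$

The next proof localizes to short intervals and uses weights that are not products. Monomials that involve one interval twice are rare, so they can be kept up to much higher frequencies.

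**Lemma 2.4.** As $J\to\infty$, $\ d_J(\mathcal V_r(V,A))^2\le J^{1-2r}\exp\{(4r+1+o(1))\kappa_V(\log J)\}$.

**Proof.** Put

$$q=2r-1,\quad L=\log J,\quad k=\kappa_V(L),\quad\eta=k/L,\quad\zeta=\sum_{j\ge1}j^{-1-\eta}\sim L/k.$$

Let $B=2^\ell$ be the least power of $2$ exceeding $\zeta^4$. Then $\ell=O(\log L)=o(k)$.

*Coordinates.* Divide $[0,1]$ into $B$ equal open intervals $I_b$. For $\theta=Q+\int\psi_t\,d\sigma$ put $v_b=|\sigma|(I_b)$, so that $\sum v_b\le V$. By (2.1), rescaled, the restriction of $\theta$ to $I_b$ is a polynomial of degree at most $r$ plus

$$g_b=B^{1-r}\int_{I_b}\varphi(B(\cdot-t))\,d\sigma(t).$$

Expand $g_b$ in the normalized sines and cosines of $I_b$. The squares of its two coefficients of frequency $j\ge1$ sum to at most

$$2v_b^2B^{-q}(2\pi j)^{-2r}.\tag{2.5}$$

Let $\mathcal S_l$ be the space of piecewise polynomials of degree at most $r$ on $2^l$ equal intervals, with $\mathcal S_{-1}=\{0\}$. The same calculation gives $\operatorname{dist}(\theta,\mathcal S_l)^2\le C2^{-lq}$. So the component of $\theta$ in $\mathcal S_l\ominus\mathcal S_{l-1}$, a space of dimension at most $(r+1)2^l$, has squared norm at most $C2^{-lq}$.

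Let $\Pi$ project onto $\mathcal S_\ell$, and put $\tilde\theta=(\Pi\theta,\sum_bg_b1_{I_b})\in\mathcal S_\ell\oplus H$. Then $\theta=T\tilde\theta$ for the contraction $T(f,g)=f+(I-\Pi)g$. The contraction $\bigoplus_iT^{\otimes i}$ sends $p_{\tilde\theta}$ to $p_\theta$, so it suffices to approximate $p_{\tilde\theta}$. As coordinates for $\tilde\theta$ we use orthonormal bases of the spaces $\mathcal S_l\ominus\mathcal S_{l-1}$, $l\le\ell$, together with the local sines and cosines.

*Weights.* Let $W(\nu)$ be the product of one polynomial factor and one factor for each interval. The polynomial factor is the product weight with $w=2^{l+1}$ on $\mathcal S_l\ominus\mathcal S_{l-1}$. If the part of $\nu$ on $I_b$ has degree $i$ and frequencies $j_1,\dots,j_i$, its factor is

$$1\quad(i=0),\qquad(2\zeta B/k)\,j_1\quad(i=1),\qquad(4\zeta\sqrt B)^i\,j_1\cdots j_i\quad(i\ge2).$$

For large $J$ all prefactors are at least $1$. We bound

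$$Z_1=\sum_\nu W(\nu)^{-1-\eta},\qquad Z_2=\sup_\theta\sum_\nu W(\nu)^{q-\eta}\,\tilde\theta^{2\nu}/\nu!.$$

Both sums factor. By (2.4) the polynomial coordinates contribute $e^{O(\ell)}$ to each.

Each interval contributes to $Z_1$ at most

$$1+\frac kB+\sum_{i\ge2}(2\sqrt B)^{-i}\le1+\frac{k+1}B.$$

Hence $0\le\log Z_1\le k+o(k)$.

For $Z_2$, multiply (2.5) by $j^{q-\eta}$ and sum over $j$. The result is $E_b=2\zeta v_b^2B^{-q}(2\pi)^{-2r}$. The terms of degree one on $I_b$ total at most

$$(2\zeta B/k)^qE_b=y^2v_b^2,\qquad y:=(\zeta/\pi)^rk^{-q/2}.$$

The terms of degree $i\ge2$ total at most $[(4\zeta\sqrt B)^qE_b]^i/i!\le(Cv_b^2)^i/i!$, because $B\ge\zeta^4$ and $q\ge r$. The interval therefore contributes at most $(1+y^2v_b^2)e^{Cv_b^2}$.

The function $v^{-1}\log(1+v^2)$ on $(0,\infty)$ is maximal where $v^2/(1+v^2)$ solves (0.2). Its maximum is $2\sqrt{z(1-z)}$. Consequently

$$\log Z_2\le2\sqrt{z(1-z)}\,yV+o(k)=2k+o(k),$$

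where the last step uses $y\sim(L/\pi)^rk^{1/2-2r}$ and (0.3).

*Conclusion.* Define $x$ by $x^{1+\eta}Z_1=J$. Then $x\le J$, so $x^\eta\le e^k$. By (2.3) at most $J$ multi-indices have $W\le x$. Discarding the others gives

$$d_J^2\le x^{-q+\eta}Z_2=J^{-q}Z_1^q\,x^{2r\eta}Z_2\le J^{-q}e^{(q+2r+2+o(1))k}.$$

Finally, $q+2r+2=4r+1$. //

**Proposition 2.1.** If $\mathcal M_r(V)\subset\Theta\subset\mathcal V_r(V,A)$, then

$$d_J(\Theta)^2=J^{1-2r}\exp\{(4r+1+o(1))\kappa_V(\log J)\}.$$

**Proof.** Widths increase with the set. Combine Lemmas 2.3 and 2.4. //

Maurey's sampling argument converts widths into entropy for hulls of few points; compare Ball and Pajor (1990). A net of $\mathcal V_r(V,A)$ is far too large for this purpose, so we first reduce to curves with few knots. The tool is Richardson extrapolation with well conditioned coefficients, an idea used in another setting by Low, Kliuchnikov and Wiebe (2019).

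**Proposition 2.2.** Let $\mathcal V=\mathcal V_r(V,A)$. For all small $\epsilon$ and all $J\ge1$,

$$\mathcal H(\mathcal V,\epsilon)\le C\big(J+d_J(\mathcal V)^2/\epsilon^2\big)\log^5(1/\epsilon).$$

**Proof.** Put $K=\lceil\log(1/\epsilon)\rceil$ and $m_0=4K^2$. Let $f$ be a polynomial of degree at most $K$. On $[0,1/m_0]$, Markov's inequality gives $\sup|f'|\le2K^2m_0\sup|f|$. Every point of that interval lies within $m_0^{-2}$ of some $1/m$ with $m_0\le m\le m_0^2$. Hence $\sup|f|\le2\max_m|f(1/m)|$. By the Hahn–Banach theorem there are numbers $c_m$ such that, for all these $f$,

$$f(0)=\sum_{m=m_0}^{m_0^2}c_mf(1/m),\qquad\sum_m|c_m|\le2.$$

Each $\theta\in\mathcal V$ is the mean of a random element $Y$ of

$$\mathcal A=\{Q\pm V\psi_t:\ \deg Q<r,\ \|Q\|\le A,\ 0\le t\le1\}\subset\mathcal V.$$

Let $\bar Y_m$ be the average of $m$ independent copies of $Y$. Grouping equal indices shows that $E\bar Y_m^{\otimes i}$ is a polynomial in $1/m$ of degree at most $i$, with constant term $\theta^{\otimes i}$. So $p_\theta$ and $\sum_mc_mEp_{\bar Y_m}$ have the same Hermite coordinates up to degree $K$. The higher degrees contribute at most $C\epsilon$ to their distance, because of the factors $1/\sqrt{i!}$.

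The set $\mathcal A$ has an $\epsilon$-net of at most $\epsilon^{-C}$ points. Round the copies of $Y$ to it. The rounded averages lie in a set $\Theta_0\subset\mathcal V$ with $\log|\Theta_0|\le CK^5$. By (1.1), every $p_\theta$, and hence every $p_\omega$, is within $C\epsilon$ of the convex hull of $\{\pm2p_\vartheta:\vartheta\in\Theta_0\}$.

Choose a subspace of dimension at most $J$ within $2d_J$ of every $p_\vartheta$. The projection of the hull onto it has $\epsilon$-entropy at most $CJK$. The projection onto its orthogonal complement is the hull of $2|\Theta_0|$ vectors of norm at most $4d_J$. By random sampling, each point of this hull is within $\epsilon$ of an average of $\lceil16d_J^2/\epsilon^2\rceil$ of those vectors. Count these averages, add the two entropies, and rescale $\epsilon$. //

Let $\mathrm w(K)$ denote the Gaussian width of a set $K$, the expected supremum of the isonormal process over it. We use three standard facts, all found in Artstein-Avidan, Giannopoulos and Milman (2015).

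1. A map with Lipschitz constant $\lambda$ multiplies $\mathrm w$ by at most $\lambda$ (Sudakov–Fernique).
2. The $\epsilon$-entropy of $K$ is at most $C\mathrm w(K)^2/\epsilon^2$ (Sudakov).
3. If a symmetric convex body $K\subset\mathbb R^N$ has the volume of a ball of radius $v$, then $\mathrm w(TK)\le Cv\sqrt N\log(N+1)$ for some positive definite $T$ with $\det T=1$ (the reverse Urysohn inequality).

The halving argument below follows Milman and Pisier (1987). For the greedy volume bound compare Li and Siegel (2024).

**Proposition 2.3.** Under the hypothesis of Theorem 1.2(a), $\mathcal H(\Theta,\epsilon)\le\epsilon^{-1/s}e^{C\sqrt{\log(1/\epsilon)}}$ for small $\epsilon$.

**Proof.** Put $u=s-\frac12$ and $K=\operatorname{conv}(\Theta\cup-\Theta)$. Since $\Theta$ is convex, $K$ consists of the points $\lambda\theta-(1-\lambda)\theta'$ with $0\le\lambda\le1$ and $\theta,\theta'\in\Theta$. So for every $m\ge1$ it is covered by $e^m$ balls of radius $\epsilon_m=Cm^{-s}$.

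*Radii.* Choose points of $K$ successively, each as far as possible from the span of its predecessors, at distances $b_1\ge b_2\ge\cdots$. The symmetric hull of the first $m$ points lies in $K$ and has $m$-dimensional volume $2^mb_1\cdots b_m/m!$. Comparison with the covering gives $b_m\le C\sqrt m\,\epsilon_m$. Hence there are nested subspaces $E_l$ of dimension $2^l$ such that $K$ lies within $C2^{-lu}$ of $E_l$.

*Gaussian widths.* Let $F$ be a subspace of dimension $2m$, with projection $\Pi_F$ and unit ball $B_F$. The volume of $\Pi_FK+\epsilon_mB_F$ is at most that of a ball of radius $C\epsilon_m$. Fact 3 gives $T$ with

$$\mathrm w(T\Pi_FK)+\epsilon_m\mathrm w(TB_F)\le C\epsilon_m\sqrt m\log(2m).$$

The Hilbert–Schmidt norm of $T$ is at most $C\mathrm w(TB_F)$. So its $m$ largest eigenvalues have product at most $(C\log2m)^m$. As $\det T=1$, the other $m$ have product at least $(C\log2m)^{-m}$. It follows that each of the $m$ largest is at least $1/(C\log2m)$. By Fact 1, the projection of $K$ onto their eigenvectors has Gaussian width at most $Cm^{-u}\log^2(2m)$.

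*Blocks.* Choose $\ell$ so large that $K$ is within $\epsilon$ of $E_\ell$. By (1.1) we may replace $K$ by its projection onto $E_\ell$, with an error of $C\epsilon$ in the mixtures. Start from $F_\ell=E_\ell$ and repeatedly remove the half found above. This gives $F_\ell\supset\dots\supset F_0$ with $\dim F_l=2^l$. Put

$$H_0=E_0+F_0,\qquad H_l=(E_l+F_l)\ominus(E_{l-1}+F_{l-1})\quad(1\le l\le\ell).$$

These spaces decompose $E_\ell$ orthogonally, and $\dim H_l\le2^{l+1}$. For $l\ge1$ the space $H_l$ is orthogonal to both $E_{l-1}$ and $F_{l-1}$. The projection of $K$ onto $H_l$ therefore has radius at most $C2^{-lu}$ and Gaussian width at most $C(l+1)^22^{-lu}$, with $C$ independent of $\ell$.

*Entropy.* Put $x=\epsilon^{-1/s}$ and $\eta=(\log x)^{-1/2}$, so that $\eta<u$ for small $\epsilon$. Use the product weight $W$ with $w=2^{l+1}$ on $H_l$. By (2.3) and (2.4), at most $x^{1+\eta}e^{C/\eta}$ multi-indices have $W\le x$. The corresponding coordinates of the mixtures have $\epsilon$-entropy at most $x^{1+\eta}e^{C/\eta}\log(C/\epsilon)$.

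Let $S$ multiply $H_l$ by $2^{(l+1)(u-\eta)}$. The part of $p_\theta$ on $\{W>x\}$ is the image of $p_{S\theta}$ under a diagonal operator of norm at most $x^{-u+\eta}$. The set $SK$ has squared radius at most $C/\eta$ and Gaussian width at most $C/\eta^3$. By (1.1) and Fact 1, these parts form a set of Gaussian width at most $x^{-u+\eta}e^{C/\eta}$.

Passing to the closed convex hull does not change the Gaussian width. By Fact 2 the hull has $\epsilon$-entropy at most

$$\epsilon^{-2}x^{-2u+2\eta}e^{C/\eta}=x^{1+2\eta}e^{C/\eta}.$$

Add the two entropies and rescale $\epsilon$. //

# CHAPTER 3. THE EMPIRICAL BAYES ESTIMATION

Now let the $\theta_\alpha$ be independent with unknown law $G\in\Omega$, and estimate $\theta_n$ from $X_1,\dots,X_n$. The regret of $t$ is

$$E\|t(\underline X)-\theta_n\|^2-R_*(G)=P_G^n\|t(\underline X)-\tau_G(X_n)\|^2.$$

**Theorem 3.1.** Theorems 1.1 and 1.2 hold with the maximum of this regret over $G\in\Omega$ in place of the maximum modified regret. The upper bounds are attained by the Bayes empirical Bayes estimator $\hat t_n$ for the hyperprior (1.6).

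**Proof.** The lower bounds in Chapter 1 used only the right side of (1.2), which bounds the present minimax regret as well. For $\hat{\underline t}$ the terms on the right of (1.5) are all equal. So the regret of $\hat t_n$ is at most $\sup_{\underline\theta}D_n(\hat{\underline t},\underline\theta)$. //

# APPENDIX

## 1. On the distance between two component Bayes estimators.

The recursion over derivatives used here is an idea of Jiang and Zhang (2009). We need constants free of the dimension, and obtain them from Bochner's identity. On the line, Chen and Wu (2026) have a sharper logarithmic factor.

**Lemma A.1.** For $\omega,G\in\Omega$ and $n\ge3$,

$$\rho(\omega,G)\le C(M)\big(h^2(\omega,G)+n^{-2}\big)\log^2n.$$

**Proof.** Project both priors onto the first $N$ coordinates. As $N\to\infty$, the densities and the functions $\int\theta p_\theta\,d\omega$ and $\int\theta p_\theta\,dG$ converge in $L_2(\mu)$. The Bayes estimators are bounded, so $h$ and $\rho$ converge too. We may therefore work in $\mathbb R^N$, with $h=h(\omega,G)>0$.

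Put $g=\sqrt{p_G/p_\omega}-1$ and $a_j^2=P_\omega\|\nabla^jg\|^2$. Then $a_0=h$ and $a_1^2=\rho(\omega,G)/4$.

We first bound $a_m$. Choose $t$ with $e^{Mt}=3/2$. On power series $\sum\langle T_j,y^{\otimes j}\rangle$ with symmetric coefficients, the norm $\sum t^j\|T_j\|$ is submultiplicative. The function $y\mapsto p_\omega(x+y)/p_\omega(x)$ is a posterior moment generating function, so it is within $1/2$ of $1$ in this norm. The same holds for $G$. By the binomial series their powers $\pm\frac12$ have norm at most $2$. Thus $\|\nabla^mg\|\le4\,m!\,t^{-m}\sqrt{p_G/p_\omega}$, and $a_m\le4\,m!\,t^{-m}$ for $m\ge1$.

The Lebesgue density $e^{-U}$ of $P_\omega$ satisfies $\nabla^2U\le I$, because $I-\nabla^2U$ is a posterior covariance. Let $\mathcal Lf=\operatorname{tr}\nabla^2f-\langle\nabla U,\nabla f\rangle$. For each entry $f$ of $\nabla^{j-1}g$, integration by parts gives

$$P_\omega\|\nabla f\|^2=-P_\omega(f\mathcal Lf),\qquad P_\omega(\mathcal Lf)^2=P_\omega\big[\|\nabla^2f\|^2+\langle\nabla^2U\,\nabla f,\nabla f\rangle\big].$$

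There are no boundary terms, since these functions grow at most exponentially. Summing over the entries and using the Cauchy–Schwarz inequality,

$$a_j^2\le a_{j-1}(a_{j+1}^2+a_j^2)^{1/2}.$$

So the ratios $b_j=a_j^2/a_{j-1}^2$ satisfy $b_{j+1}\ge b_j-1$ as long as $b_j>0$. If $b_1>m$, it follows that $(b_1-m)^m\le a_m^2/a_0^2$. In either case

$$a_1^2\le mh^2+a_m^{2/m}h^{2-2/m}.$$

Take $m=\lceil\log n\rceil$. Then $a_m^{2/m}\le Cm^2$ and $h^{2-2/m}\le e^2\max(h^2,n^{-2})$. //

## 2. On deleting one observation.

Stability results of the following kind go back to Hannan and Huang (1972). For the order $n^{-1/2}$ see Greenshtein and Ritov (2009) and Han and Niles-Weed (2024).

**Lemma A.2.** Let $X_\beta\sim P_{\theta_\beta}$ be independent, with $\theta_\beta\in\Theta$, and let $f$ be a bounded measurable symmetric function of $n-1$ observations. For every $\alpha$,

$$\Big|Ef(X_{-\alpha})-\frac1n\sum_\beta Ef(X_{-\beta})\Big|\le e^{2M^2}\big(Ef(X_{-\alpha})^2/n\big)^{1/2}.$$

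**Proof.** For $\beta\ne\alpha$ put $f_\beta(x)=E[f(X_{-\alpha})\mid X_\beta=x]$. By symmetry,

$$Ef(X_{-\beta})-Ef(X_{-\alpha})=(P_{\theta_\alpha}-P_{\theta_\beta})f_\beta.$$

Since $\mu(p_{\theta_\alpha}^2/p_{\theta_\beta})\le e^{4M^2}$, the square of this difference is at most $e^{4M^2}\operatorname{Var}f_\beta(X_\beta)$. By independence these variances sum to at most $\operatorname{Var}f(X_{-\alpha})$. Apply the Cauchy–Schwarz inequality to the sum over $\beta$. //
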